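# Spatio-Temporal Weighted Regression with Unknown Locally Separable Gaussian Noise: Bandwidth selection and oracle optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the two bandwidths of a Geographically and Temporally Weighted Regression (GTWR) means deciding which part of the observed variation is heterogeneity of the coefficients and which part is dependence of the noise. We show that this can be done optimally from one realization on a space-time grid, with no parametric model for the noise.

The noise is assumed to be Gaussian and locally asymptotically separable, with averaged correlations that decay at some power rate and govern the variance of local means. Fractional-colored noise with any unknown $H\in[1/2,1)$ and $\alpha\in[0,d)$ qualifies. The kernel is compactly supported with integrable Fourier transform, and the local Gram matrices satisfy a doubling condition. On a grid of side $N$, we consider bandwidths between $N^{o(1)}$ and $N^{1-o(1)}$. An explicit criterion selects a pair whose squared error for the regression function is $1+o(1)$ times the smallest one, uniformly over all coefficient surfaces, however rough. For bounded, nondegenerate covariates the same holds for the coefficients, up to the bias of a pilot fit.

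Both statements follow from a finite-sample oracle inequality for linear smoothers. In that inequality, neither approximate separability nor smoothing in both space and time can be dropped, for any selection rule.

**Keywords:** Geographically and Temporally Weighted Regression · Fractional Colored Noise · Bandwidth selection · Oracle inequality

**MSC:** Primary 62M30, Secondary 62G08, 62M10.

## 1 Introduction

The GTWR model [8, 15] describes a regression relationship that changes with the time $t$ and the location $u$:

$$Y(z)=\beta_0(z)+\sum_{j=1}^p\beta_j(z)X_j(z)+\epsilon(z),\qquad z=(t,u).\tag{1}$$

Fermín, Goméz, Torres, Araya and Roa [7] proposed to drive it by a Gaussian noise that is fractional in time and colored in space, and they studied the consistency of the weighted least squares estimator. Their computation freezes $\beta$ across the kernel window, so the smoothing bias does not appear. It leaves open how the bandwidths should be chosen under such a noise.

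In practice they are chosen by cross-validation or a corrected Akaike criterion; see [10] for a recent algorithm. These rules are designed for independent errors, and under positive correlation they mistake noise for signal [1, 20]. The obstacle is one of identification. A smooth feature of the data may belong to $\beta$ or to $\epsilon$, and if both are unrestricted no method can tell which.

The known remedies bring in additional information:

- a parametric covariance, with short [9] or long memory [3];
- a fixed smooth trend and stationary errors, handled by bimodal kernels [6, 17] or by resampling blocks of a suitably tuned length [12];
- independence along one axis of the data [13, 22].

Oracle inequalities for general dependent Gaussian errors are proved in [5], with a penalty that depends on the covariance. For independent errors, the benchmark is Li's theorem [16]: the selected smoother has asymptotically the loss of the best one. We know of no counterpart that is uniform over all trends and allows long memory of unknown form along both axes.

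Our main result, Theorem 3.2, is such a counterpart. Let $L(h)$ be the squared error of the fitted values at the bandwidth pair $h$. We construct a data-driven $\hat h$ such that, with probability at least $1-Cn^{-2}$,

$$L(\hat h)\le\Big(1+C\zeta+\frac{C}{\sqrt{\log n}}\Big)\min_{h\in\mathcal H}L(h).$$

Here $n$ is the sample size, assumed large, and $\mathcal H$ is the range of bandwidths (2). The small number $\zeta$ measures the local departure of the noise from separability, and it is zero for fractional-colored noise. We assume Gaussian errors with power-type averaged correlations (N1), a doubling condition on the covariates (C1), and a regular, compactly supported kernel (K1). Nothing is assumed about $\beta$ or about the noise level. The noise need not be stationary, its memory exponents may vary in space and time, and the rule uses none of its parameters.

The rule exploits a feature of the noise in [7] that has no analogue for a time series or a single map: its covariance is a temporal factor times a spatial factor. A smoother removes the part of the noise that is slow in both time and space, and the size of this part is what a selection criterion must know. The residuals keep the part that is slow in time only, which reveals the temporal factor. They also keep the part that is slow in space only, which reveals the spatial factor. So the residuals determine the variance of what was removed from them. Lemma 3.1 makes this precise, simultaneously for every possible error of the fit.

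The criterion has the form of Mallows' unbiased risk estimate [18]. Estimating a separable covariance by row and column Gram matrices is also a known idea [2, 25]. In [14] it is combined with a two-group mean and sparse inverse covariances. What is new here is that this estimate, computed from a smoother's own residuals, is accurate enough for an oracle inequality with leading constant tending to one.

All our results need Gaussian errors and a complete space-time array. Theorem 3.2 does not cover the Gaussian kernel, negative $\alpha$, or a measurement error that destroys local separability. Constants are not optimized, and no simulation is reported.

Section 2 presents the model, the assumptions and the criterion. Section 3 proves the general oracle inequality and the result for GTWR. Section 4 treats arbitrary separable covariances, derives the adaptive minimax rate, and shows that the two structural conditions are needed. The lemmas are proved in the Appendix.

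## 2 The model

### 2.1 Weighted regression model

We observe (1) on $\mathcal G=\{1,\dots,N\}\times\{1,\dots,N\}^d$, so that $n=N^{d+1}$. Write $X(z)=(1,X_1(z),\dots,X_p(z))^T$ and $\mu(z)=X(z)^T\beta(z)$.

**Assumption M1.** The noise is centered Gaussian with covariance $\Sigma$, and it is independent of the covariates.

All probabilities are conditional on the covariates. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. For lattice vectors, $|\cdot|$ is the maximum norm.

A *rectangle* is a product $P=I\times J$ of a set of times and a set of sites. A *box* is a product of integer intervals. Elements of $\mathbb R^P$ are viewed as $I\times J$ matrices, and a subscript $P$ on a vector or on $\Sigma$ denotes restriction to $P$. A covariance is *separable* if it has the form $(A\otimes B)_{tu,t'u'}=A_{tt'}B_{uu'}$.

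Put $\omega=\exp\sqrt{\log n}$, which grows faster than any power of $\log n$ and slower than any power of $n$. The candidate bandwidths are

$$\mathcal H=\{h=(h_1,h_2)\in\mathbb N^2:\ \omega\le h_1,h_2\le N/\omega^2\}.\tag{2}$$

We set $n_h=h_1h_2^d$ and $\mathcal W(z,h)=\{z'\in\mathcal G:|t'-t|\le h_1,\ |u'-u|\le h_2\}$.

### 2.2 Fractional-colored and locally separable noise

Let $d_1=1$ and $d_2=d$. Fix a cell $V=V_1\times V_2$, where $V_i$ is a ball of $\mathbb R^{d_i}$. For $0\le a<d_i$ and $j\in\mathbb Z^{d_i}$, define

$$c_{i,a}(j)=(2\pi)^{-d_i}\int e^{\mathrm i\langle j,\xi\rangle}\,|\widehat{1_{V_i}}(\xi)|^2\,\|\xi\|^{-a}\,d\xi .$$

The noise of [7] is the mass that a fractional-colored random measure gives to a cell around each observation point. By self-similarity, its covariance in lattice units is

$$\Sigma(z,z')=\varsigma^2\,c_{1,2H-1}(t-t')\,c_{2,\alpha}(u-u'),\tag{3}$$

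with an amplitude $\varsigma$ that depends on the mesh. We also consider its multifractional version

$$\Sigma(z,z')=\varsigma\varsigma'\,c_{1,H+H'-1}(t-t')\,c_{2,(\alpha+\alpha')/2}(u-u').\tag{4}$$

Here $\varsigma,H,\alpha$ are functions on $[0,1]^{d+1}$ evaluated at $z/N$, and primes denote evaluation at $z'/N$. Formula (4) is a Gram matrix in $L^2(\mathbb R^{d+1})$, hence a covariance.

The results use only the following local assumption, with constants $b\ge1$, $\gamma>0$ and $\zeta\ge0$.

**Assumption N1.** For every box $Q\subset\mathcal G$ with sides at most $N/\omega$, there are $\sigma>0$, even functions $\rho_i:\mathbb Z^{d_i}\to[0,1]$ and a separable covariance $\Sigma^0$ on $Q$, all of which may depend on $Q$ and $n$, with the following properties. Put $\bar\rho_i(r)=r^{-d_i}\sum_{|j|\le r}\rho_i(j)$ for $r\ge1$. For $z,z'\in Q$:

i) $|\Sigma(z,z')|\le\sigma^2\rho_1(t-t')\rho_2(u-u')$ and $\Sigma(z,z)\ge\sigma^2/b$.

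ii) $\bar\rho_i(r')\le b\,(r/r')^\gamma\,\bar\rho_i(r)$ for $1\le r\le r'$.

iii) $|\Sigma(z,z')-\Sigma^0(z,z')|\le\zeta\sigma^2\rho_1(t-t')\rho_2(u-u')$.

iv) If $h\in\mathcal H$, and $w\in\mathbb R^Q$ has sum one and support in $\mathcal W(z,h)$, then $w^T\Sigma^0w\ge\sigma^2\bar\rho_1(h_1)\bar\rho_2(h_2)/b$.

Condition iii) is local separability. Condition iv) says that the envelope in i) gives the right order for the variance of a local mean. Dependence between distant regions is unrestricted.

**Lemma 2.1.** *The covariance (3), with $H\in[1/2,1)$, $\alpha\in[0,d)$ and any amplitude, satisfies N1 with $\zeta=0$. If $\varsigma,H,\alpha$ are Hölder continuous with values in $(0,\infty)$, $(1/2,1)$ and $(0,d)$ respectively, then (4) satisfies N1 for large $n$, with $\zeta\to0$. In both cases $b$ and $\gamma$ do not depend on $n$.*

*Proof.* See Appendix A.1.

For a rectangle $P=I\times J$ with $\tau_P^2:=\operatorname{tr}\Sigma_P>0$, define

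$$A_P=\mathbb E\,\epsilon_P\epsilon_P^T,\qquad B_P=\mathbb E\,\epsilon_P^T\epsilon_P,\qquad \Sigma_P^\sharp=\tau_P^{-2}\,\mathbb E\big[\epsilon_P\epsilon_P^T\otimes\epsilon_P^T\epsilon_P\big].$$

Wick's formula gives

$$\tau_P^2(\Sigma_P^\sharp)_{tu,t'u'}=(A_P\otimes B_P)_{tu,t'u'}+\sum_{(s,v)\in P}\big(\Sigma_{tv,su}\Sigma_{t'v,su'}+\Sigma_{tv,su'}\Sigma_{t'v,su}\big).\tag{5}$$

In particular, if $\Sigma_P$ is separable, then

$$A_P\otimes B_P=\tau_P^2\,\Sigma_P,\qquad \Sigma_P^\sharp=\Sigma_P+2\Sigma_P^2/\tau_P^2 .\tag{6}$$

### 2.3 Correlated covariates

No model is imposed on the dependence of the covariates. Let $\Gamma(z,h)=\sum_{z'\in\mathcal W(z,h)}X(z')X(z')^T$.

**Assumption C1.** For all $z\in\mathcal G$ and $h\in\mathcal H$, the matrix $\Gamma(z,h/2)$ is invertible and $\Gamma(z,3h)\preceq b\,\Gamma(z,h/2)$.

This condition is invariant under linear changes of the covariates, so it tolerates nearly singular local Gram matrices. Estimating the coefficients themselves requires more.

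**Assumption C2.** $\|X(z)\|\le b$ for all $z$. Moreover, there is a pilot bandwidth $h^0=(h_0,h_0)$, with $h_0\le\omega$ a positive integer, such that $\Gamma(z,h/2)\succeq b^{-1}n_h\,\mathrm{Id}$ for all $z$ and all $h\in\mathcal H\cup\{h^0\}$.

### 2.4 The weighted least square estimator

**Assumption K1.** The kernel $K$ is continuous, nonnegative, supported in $[-1,1]^{d+1}$ and positive on $[-\frac12,\frac12]^{d+1}$. Its Fourier transform is integrable.

Products of one-dimensional Epanechnikov or bisquare kernels satisfy K1. Put $K_h(z)=K(t/h_1,u/h_2)$ and $M_h(z)=\sum_{z'}K_h(z'-z)X(z')X(z')^T$. The estimator, the fitted values and the residuals are

$$\hat\beta_h(z)=M_h(z)^{-1}\sum_{z'}K_h(z'-z)X(z')Y(z'),\qquad\hat\mu_h(z)=X(z)^T\hat\beta_h(z),\qquad R_h=Y-\hat\mu_h .$$

We treat two targets $\theta$ together. Each has linear estimators $T_h$ and a linear pilot $T_0$:

- **(a) Fitted values:** $\theta=\mu$, $\;T_hY=\hat\mu_h$, $\;T_0Y=Y$.
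- **(b) Coefficients:** $\theta=\beta$, $\;T_hY=\hat\beta_h$, $\;T_0Y=\hat\beta_{h^0}$.

In both cases the loss is $L(h)=\|T_hY-\theta\|^2$, summed over the grid.

### 2.5 The selection criterion

Fix $\eta>0$. For $R\in\mathbb R^P$ and an operator $S$ on $\mathbb R^P$, set

$$\hat\Sigma(R)=\frac{RR^T\otimes R^TR}{\|R\|^2},\qquad \pi(S,R)=\operatorname{tr}\big(S\hat\Sigma(R)\big)\ \text{ truncated to }\ [-\eta\|R\|^2,\ \eta\|R\|^2],\tag{7}$$

with $\pi(S,0)=0$.

Given $h$, cut the time axis into intervals of length between $h_1$ and $2h_1$, and each spatial axis into intervals of length between $h_2$ and $2h_2$. This partitions $\mathcal G$ into *tiles* $P^\circ$. The *patch* of a tile is the box $P=\bigcup_{z\in P^\circ}\mathcal W(z,h)$. Every point lies in at most $3^{d+1}$ patches.

Let $T_{h,P}$ be $T_h$ with all rows outside $P^\circ$ set to zero. Then $T_0^TT_{h,P}$ is an operator on $\mathbb R^P$. With $\eta=1/\log n$, we let $\hat h$ minimize over $\mathcal H$ the criterion

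$$\operatorname{Crit}(h)=\|T_0Y-T_hY\|^2+2\sum_P\pi\big(T_0^TT_{h,P},\,(R_h)_P\big).\tag{8}$$

## 3 Oracle optimality

We first work on an arbitrary array $\mathcal G$, that is, a finite set of times multiplied by a finite set of sites, with $n\ge4$ points and $\epsilon\sim\mathcal N(0,\Sigma)$.

**Remark 3.1.** We use repeatedly the Maurey–Pisier inequality [21, Theorem 2.2]. If $f$ is locally Lipschitz and $x\ge2$, then

$$\|f(\epsilon)-\mathbb Ef(\epsilon)\|_{L^x}\le C\sqrt{x\|\Sigma\|_{op}}\ \big\|\,\|\nabla f(\epsilon)\|\,\big\|_{L^x}.\tag{9}$$

For $f\ge0$ we may replace $\mathbb Ef$ by $(\mathbb Ef^2)^{1/2}$, since the two differ by at most the standard deviation of $f$. By Markov's inequality, a random variable exceeds $e$ times its $L^x$ norm with probability at most $e^{-x}$.

For an operator $S$ on $\mathbb R^P$, let $D_S$ be the matrix absolute value of $(S+S^T)/2$. Define

$$w(S)=\operatorname{tr}(D_S\Sigma_P^\sharp)+\|\Sigma_P\|_{op},$$

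$$\kappa(S)=\frac1{\tau_P^2}\max\Big\{\sup_{\|y\|=1}\operatorname{tr}\big[D_S(yy^T\otimes B_P)\big],\ \sup_{\|y\|=1}\operatorname{tr}\big[D_S(A_P\otimes yy^T)\big],\ \|\Sigma_P\|_{op}\Big\}.$$

Suppose, for example, that $S$ is the product of a temporal and a spatial projection. The first two terms of $\kappa(S)$ are then the shares of the noise variance retained by the spatial projection and by the temporal projection. So $\kappa(S)$ is small when $S$ smooths in both directions.

**Lemma 3.1.** *For each $b_0\ge1$ there are $c,C>0$ with the following property. Suppose that $\|S\|_{op}\le b_0$, $x\ge\max(4,\log n)$, $\eta\le c$ and $\kappa(S)x^2\le c\eta$. Then, with probability at least $1-5e^{-x}$, simultaneously for all $F\in\mathbb R^P$,*

$$\big|\pi(S,\epsilon_P+F)-\operatorname{tr}(S\Sigma_P^\sharp)\big|\le C\sqrt\eta\,\big(w(S)+\|F\|^2\big).$$

*Proof.* See Appendix A.2.

Now let $Y=\mathcal X\theta+\epsilon$, where $\theta$ is an arbitrary vector. Let $\mathcal X,T_0,T_1,\dots,T_m$ be deterministic linear maps with operator norms at most $b_0$. For $1\le k\le m$, suppose that

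$$T_0^TT_k=\sum_{P\in\mathcal P_k}S_{k,P},$$

where $S_{k,P}$ is an operator on $\mathbb R^P$ of norm at most $b_0$, and each point lies in at most $b_0$ rectangles of the family $\mathcal P_k$. The single rectangle $P=\mathcal G$ is allowed.

Put $L_k=\|T_kY-\theta\|^2$, $\bar L_k=\mathbb EL_k$, $R_k=Y-\mathcal XT_kY$ and $x=\log(mn^3)$. Let $\hat k$ minimize

$$\operatorname{Crit}_k=\|T_0Y-T_kY\|^2+2\sum_{P\in\mathcal P_k}\pi\big(S_{k,P},(R_k)_P\big).$$

**Assumption S1.** For every $k$:

i) $\kappa(S_{k,P})\,x^2\le c\eta$ for all $P\in\mathcal P_k$.

ii) $\sum_Pw(S_{k,P})\le b_0\,(\bar L_k+\|\Sigma\|_{op})$.

iii) $\big|\sum_P\operatorname{tr}\big[S_{k,P}(\Sigma_P^\sharp-\Sigma_P)\big]\big|\le\zeta_0\,(\bar L_k+\|\Sigma\|_{op})$.

**Theorem 3.1.** *There are $c,C>0$, depending only on $b_0$, such that if S1 holds and $\eta,\zeta_0\le c$, then with probability at least $1-Cn^{-2}$,*

$$L_{\hat k}\le\big(1+C\sqrt\eta+C\zeta_0\big)\min_kL_k+\frac C{\sqrt\eta}\Big(x\|\Sigma\|_{op}+\|T_0\mathcal X\theta-\theta\|^2\Big).$$

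*Proof.* Write $\mu=\mathcal X\theta$, $a=T_0\mu-\theta$ and $s^2=\|\Sigma\|_{op}$. Recall that $\bar L_k=\|\theta-T_k\mu\|^2+\|T_k\Sigma^{1/2}\|^2$. Since $T_0Y-T_kY=(a+T_0\epsilon)+(\theta-T_kY)$, we have

$$\operatorname{Crit}_k-\|a+T_0\epsilon\|^2-L_k=2\big(E^{(1)}+E^{(2)}-E^{(3)}+E^{(4)}\big),$$

where

$$E^{(1)}=\langle a,\theta-T_kY\rangle,\qquad E^{(2)}=\langle T_0\epsilon,\theta-T_k\mu\rangle,$$

$$E^{(3)}=\langle T_0\epsilon,T_k\epsilon\rangle-\operatorname{tr}(T_0^TT_k\Sigma),\qquad E^{(4)}=\sum_P\Big(\pi\big(S_{k,P},(R_k)_P\big)-\operatorname{tr}(S_{k,P}\Sigma_P)\Big).$$

We use at most $Cmn$ random bounds below, and each fails with probability at most $Ce^{-x}$. They therefore hold together, for all $k$, with probability at least $1-Cn^{-2}$.

First, $\sqrt{L_k}$ is a $b_0$-Lipschitz function of $\epsilon$, so (9) gives

$$\big|\sqrt{L_k}-\sqrt{\bar L_k}\big|\le Cs\sqrt x.\tag{10}$$

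Secondly, $|E^{(1)}|\le\|a\|\sqrt{L_k}$, and $E^{(2)}$ is centered Gaussian with variance at most $b_0^2s^2\bar L_k$. The term $E^{(3)}$ is the centered quadratic form of a standard Gaussian vector with matrix $\Omega=\Sigma^{1/2}T_0^TT_k\Sigma^{1/2}$. This matrix satisfies $\|\Omega\|\le b_0s\sqrt{\bar L_k}$ and $\|\Omega\|_{op}\le b_0^2s^2$. Applying (9) to the form, and then to the norm of its gradient, gives $\|E^{(3)}\|_{L^x}\le C(\sqrt x\|\Omega\|+x\|\Omega\|_{op})$. Hence

$$|E^{(2)}|+|E^{(3)}|\le Cs\sqrt{x\bar L_k}+Cs^2x .$$

Finally, $R_k=\epsilon+F$ with $F=\mathcal X(\theta-T_kY)$, and $\sum_P\|F_P\|^2\le b_0^3L_k$. Lemma 3.1 applies although $F$ depends on $\epsilon$, because it holds for all $F$ at once. Together with S1, it yields

$$|E^{(4)}|\le C\sqrt\eta\,(\bar L_k+s^2+L_k)+\zeta_0(\bar L_k+s^2).$$

We add these bounds, using (10) and the inequality $2yy'\le\sqrt\eta\,y^2+y'^2/\sqrt\eta$. For all $k$,

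$$\big|\operatorname{Crit}_k-\|a+T_0\epsilon\|^2-L_k\big|\le C(\sqrt\eta+\zeta_0)L_k+C\eta^{-1/2}\big(xs^2+\|a\|^2\big).$$

The term $\|a+T_0\epsilon\|^2$ does not depend on $k$. Choose $c$ so small that $C(\sqrt\eta+\zeta_0)\le\frac12$. The claim then follows from $\operatorname{Crit}_{\hat k}\le\operatorname{Crit}_k$. ∎

We return to the GTWR model for the main result.

**Theorem 3.2.** *Assume M1, N1 and K1. There are $c,C,n_0>0$, depending only on $b,\gamma,d,p$ and $K$, such that the following holds for $n\ge n_0$, $\zeta\le c$ and every function $\beta:\mathcal G\to\mathbb R^{p+1}$. Put $\varepsilon_n=C\zeta+C(\log n)^{-1/2}$.*

*(a) Under C1, the rule (8) for the fitted values satisfies, with probability at least $1-Cn^{-2}$,*

$$\|\hat\mu_{\hat h}-\mu\|^2\le(1+\varepsilon_n)\min_{h\in\mathcal H}\|\hat\mu_h-\mu\|^2.$$

*(b) Under C2, the rule (8) for the coefficients satisfies, with probability at least $1-Cn^{-2}$,*

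$$\|\hat\beta_{\hat h}-\beta\|^2\le(1+\varepsilon_n)\min_{h\in\mathcal H}\|\hat\beta_h-\beta\|^2+Cn\sqrt{\log n}\,\max_{|z-z'|\le h_0}\|\beta(z)-\beta(z')\|^2 .$$

*In particular, if the assumptions of (a) hold for all large $N$ with fixed $b,\gamma$ and with $\zeta\to0$, then $L(\hat h)/\min_{\mathcal H}L\to1$ almost surely.*

*Proof.* We apply Theorem 3.1 with $m=\#\mathcal H\le n$ and $S_{h,P}=T_0^TT_{h,P}$. In case (a), $\mathcal X$ is the identity. In case (b), $(\mathcal X\beta)(z)=X(z)^T\beta(z)$, so that $\|\mathcal X\|_{op}\le b$.

*Step 1: the pieces of the smoother have bounded nuclear norm.* The nonzero block of $T_{h,P}$ has rows indexed by $z\in P^\circ$ and columns indexed by $z'\in P$. It is the entrywise product of $K_h(z'-z)$ with a matrix $\Xi_1\Xi_2^T$, specified below. By Fourier inversion, $K_h(z'-z)$ is an integral of characters of $z'-z$ against $\hat K$. Entrywise multiplication by such a character amounts to multiplying on both sides by diagonal unitary matrices. Therefore

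$$\|T_{h,P}\|_*\le C\,\|\hat K\|_{L^1}\|\Xi_1\|\,\|\Xi_2\|.$$

By K1, $M_h(z)\succeq c\,\Gamma(z,h/2)$.

In case (a), let $\Gamma=\sum_{z'\in P}X(z')X(z')^T$, which is invertible. For $z\in P^\circ$ we have $P\subset\mathcal W(z,3h)$, so C1 gives $\|\Gamma^{1/2}M_h(z)^{-1}\Gamma^{1/2}\|_{op}\le C$. Let $\Xi_1$ have rows $X(z)^TM_h(z)^{-1}\Gamma^{1/2}$, and let $\Xi_2$ have rows $X(z')^T\Gamma^{-1/2}$. Then $\|\Xi_2\|^2=p+1$ and $\|\Xi_1\|\le C\|\Xi_2\|$.

In case (b), let $\Xi_1$ stack the matrices $M_h(z)^{-1}$, and let $\Xi_2$ have rows $X(z')^T$. By C2, $\|\Xi_1\|^2\le C/n_h$ and $\|\Xi_2\|^2\le Cn_h$. This also applies to $h^0$, with its own tiles.

In both cases $\|T_{h,P}\|_*\le C$. The tiles are disjoint and the patches have bounded overlap, so $\|T_h\|_{op}\le C$ and $\|T_0\|_{op}\le C$. Consequently

$$\operatorname{tr}D_{S_{h,P}}\le\|S_{h,P}\|_*\le C.\tag{11}$$

*Step 2: the noise on a patch.* Let $P=I\times J$ be a patch, and let $Q\supset P$ be any box as in N1. For large $n$, one such box is $P$ itself. Put

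$$\lambda=\sigma^2n_h\,\bar\rho_1(h_1)\bar\rho_2(h_2),\qquad \bar A=\big(\rho_1(t-t')\big)_{t,t'\in I},\qquad\bar B=\big(\rho_2(u-u')\big)_{u,u'\in J}.$$

The sides of $P$ lie between $h_i$ and $4h_i$. Bounding operator norms by row sums and using N1 ii), we get

$$\|\bar A\|_{op}\le Ch_1\bar\rho_1(h_1),\qquad\|\bar B\|_{op}\le Ch_2^d\,\bar\rho_2(h_2),\qquad\bar\rho_i(h_i)\le C\omega^{-\gamma}.$$

By N1 i), $\tau_P^2\asymp\sigma^2n_h$. The matrices $\Sigma_P$, $A_P$ and $B_P$ are dominated entrywise by $\sigma^2\bar A\otimes\bar B$, $\sigma^2(\#J)\bar A$ and $\sigma^2(\#I)\bar B$. Entrywise domination implies domination of operator norms. With (11), this gives

$$\|\Sigma_P\|_{op}\le C\lambda,\qquad\kappa(S_{h,P})\le C\tau_P^{-2}\big(\|A_P\|_{op}+\|B_P\|_{op}+\|\Sigma_P\|_{op}\big)\le C\omega^{-\gamma}.$$

Since $x\le4\log n$ and $\eta=1/\log n$, condition S1 i) holds for large $n$.

Next we use (5). The sum there is dominated entrywise by $2\sigma^4\bar A^2\otimes\bar B^2$. Its contribution to $\Sigma_P^\sharp$ thus has operator norm at most $C\lambda^2/\tau_P^2\le C\omega^{-\gamma}\lambda$.

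By N1 iii), replacing $\Sigma$ by $\Sigma^0$ changes $A_P$, $B_P$ and $\tau_P^2$ by at most $\zeta\sigma^2(\#J)\bar A$, $\zeta\sigma^2(\#I)\bar B$ and $\zeta\sigma^2\#P$, entrywise. For $\Sigma^0$ the first identity of (6) holds. Hence, for small $\zeta$, the matrix $\tau_P^{-2}A_P\otimes B_P-\Sigma_P$ is dominated entrywise by $C\zeta\sigma^2\bar A\otimes\bar B$. We obtain $\|\Sigma_P^\sharp-\Sigma_P\|_{op}\le C(\zeta+\omega^{-\gamma})\lambda$. By (11),

$$w(S_{h,P})\le C\lambda,\qquad\big|\operatorname{tr}\big[S_{h,P}(\Sigma_P^\sharp-\Sigma_P)\big]\big|\le C(\zeta+\omega^{-\gamma})\lambda.\tag{12}$$

*Step 3: the variance is of order $\lambda$ per tile.* If $Y\equiv1$, then $\hat\beta_h\equiv(1,0,\dots,0)^T$ and $\hat\mu_h\equiv1$. So each $z\in P^\circ$ contributes a row of $T_{h,P}$ with sum one and support in $\mathcal W(z,h)$. By N1 iii), N1 iv) and Step 1, for small $\zeta$,

$$C\lambda\ge\operatorname{tr}(T_{h,P}\Sigma T_{h,P}^T)\ge\lambda/b-C\zeta\lambda\,\|T_{h,P}\|^2\ge c\lambda.\tag{13}$$

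These traces add up to $\operatorname{tr}(T_h\Sigma T_h^T)$, which is at most $\bar L(h):=\mathbb EL(h)$. By (12), conditions S1 ii) and iii) hold with $b_0=C$ and $\zeta_0=C(\zeta+\omega^{-\gamma})$.

*Step 4: the remainder is negligible.* Partition $\mathcal G$ into boxes $Q$ with sides between $N/(3\omega)$ and $N/\omega$. Let $\lambda_Q$ be the value of $\lambda$ for $Q$. Since $h_i\le N/\omega^2$, each $Q$ contains at least $c\,\#Q/n_h$ patches. By (13),

$$\bar L(h)\ge c\sum_Q\lambda_Q\,\#Q/n_h .$$

On the other hand, row sums and N1 ii) give

$$\|\Sigma_Q\|_{op}\le\sigma^2(N/\omega)^{d+1}\bar\rho_1(N/\omega)\bar\rho_2(N/\omega)\le C\omega^{-2\gamma}\lambda_Q\,\#Q/n_h.$$

A positive semidefinite matrix satisfies $\|\Sigma\|_{op}\le\sum_Q\|\Sigma_Q\|_{op}$. Hence $\|\Sigma\|_{op}\le C\omega^{-2\gamma}\bar L(h)$ for every $h\in\mathcal H$. On the event of Theorem 3.1, inequality (10) then gives, for large $n$,

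$$\tfrac12\bar L(h)\le L(h)\le2\bar L(h)\qquad\text{for all }h\in\mathcal H.\tag{14}$$

It follows that $\eta^{-1/2}x\|\Sigma\|_{op}\le(\log n)^{-1/2}\min_{\mathcal H}L$ for large $n$.

In case (a) the pilot has no bias. In case (b), for $h\in\mathcal H\cup\{h^0\}$,

$$\|\mathbb E\hat\beta_h(z)-\beta(z)\|=\Big\|M_h(z)^{-1}\sum_{z'}K_h(z'-z)X(z')X(z')^T\big(\beta(z')-\beta(z)\big)\Big\|\le C\max_{z'\in\mathcal W(z,h)}\|\beta(z')-\beta(z)\|.\tag{15}$$

Theorem 3.1 now gives (a) and (b). The last statement follows from the Borel–Cantelli lemma. ∎

## 4 Consequences and limits

### Arbitrary separable noise

For least squares on the cells of a partition, the sites may be irregular and the covariates arbitrary. The two covariance factors may be seasonal, antipersistent, nonstationary or singular.

**Corollary 4.1.** *Let $Y=\mu+\epsilon$ on any array with $n\ge4$ points, where $\epsilon$ is centered Gaussian with covariance $\Sigma=A\otimes B\neq0$. For $k\le m$, let $T_k$ be the least squares fit on at most $q$ regressors in each cell $I\times J$ of a product partition. Put $x=\log(mn^3)$. Suppose that $\eta\le c$ and that each partition satisfies*

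$$\max\Big\{\frac{\sum_I\|A_{I\times I}\|_{op}}{\operatorname{tr}A},\ \frac{\sum_J\|B_{J\times J}\|_{op}}{\operatorname{tr}B}\Big\}\le\frac{c\,\eta}{q\,x^2}.\tag{16}$$

*Then, for every $\mu$, the minimizer $\hat k$ of $\|R_k\|^2+2\pi(T_k,R_k)$ satisfies*

$$L_{\hat k}\le(1+C\sqrt\eta)\min_kL_k+C\eta^{-1/2}x\|\Sigma\|_{op}$$

*with probability at least $1-Cn^{-2}$. The constants $c$ and $C$ are absolute.*

*Proof.* Apply Theorem 3.1 with $\mathcal X=T_0=\mathrm{Id}$ and the single rectangle $\mathcal G$. The map $T_k$ is a block diagonal orthogonal projection whose blocks have rank at most $q$. For a unit vector $y$,

$$\operatorname{tr}\big[T_k(yy^T\otimes B)\big]\le q\sum_{I,J}\|y_I\|^2\|B_{J\times J}\|_{op}=q\sum_J\|B_{J\times J}\|_{op}.$$

The same holds with time and space exchanged. Also $\|\Sigma\|_{op}/\operatorname{tr}\Sigma\le\|B\|_{op}/\operatorname{tr}B$ and $\|B\|_{op}\le\sum_J\|B_{J\times J}\|_{op}$. Thus (16) gives S1 i). Since $\operatorname{tr}(T_k\Sigma)\le\bar L_k$, formula (6) gives S1 ii) with $b_0=3$, and S1 iii) with $\zeta_0=2\|\Sigma\|_{op}/\operatorname{tr}\Sigma\le\eta$. ∎

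### Rate of convergence under fractional-colored noise

For $s_1,s_2\in(0,1]$, let $\mathcal B$ be the set of $\beta$ such that

$$\|\beta(z)-\beta(z')\|\le(|t-t'|/N)^{s_1}+(|u-u'|/N)^{s_2}\qquad\text{for all }z,z'.$$

Put

$$e_1=2-2H,\qquad e_2=d-\alpha,\qquad\nu=\frac{e_1+e_2}{2+e_1/s_1+e_2/s_2}.$$

Rates of this type go back to [11] for time series. The rule (8) attains the rate with no logarithmic loss, without knowing $H$, $\alpha$, $s_1$ or $s_2$.

**Corollary 4.2.** *Assume M1, C2 and K1. Let the noise be (3) with $\varsigma=1$, $H\in[1/2,1)$ and $\alpha\in[0,d)$. Suppose that $\nu<\min(s_1,s_2)$, which is automatic if $s_1=s_2$. Then, for large $N$, the rule (8) for the coefficients satisfies*

$$\sup_{\beta\in\mathcal B}\mathbb P\big(n^{-1}\|\hat\beta_{\hat h}-\beta\|^2>CN^{-2\nu}\big)\le Cn^{-2}.$$

*Every estimator $\tilde\beta$, even one that knows $\Sigma$, satisfies*

$$\sup_{\beta\in\mathcal B}\mathbb P\big(n^{-1}\|\tilde\beta-\beta\|^2\ge cN^{-2\nu}\big)\ge\tfrac18.$$

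*Proof.* Take $h_i=\lceil N^{1-\nu/s_i}\rceil$. Then $h\in\mathcal H$ for large $N$, and $h_1^{-e_1}h_2^{-e_2}\asymp N^{-2\nu}$. Appendix A.1 shows that $\bar\rho_i(r)\asymp r^{-e_i}$. So (13) and (15) give $\bar L(h)\le CnN^{-2\nu}$. The pilot term in Theorem 3.2(b) is at most $Cn\sqrt{\log n}\,(\omega/N)^{2\min(s_1,s_2)}=o(nN^{-2\nu})$. With (14), this proves the upper bound.

For the lower bound, pack the domain with $m_0\asymp n/n_h$ boxes of sides $h_1,h_2$. Fix a smooth nonzero $\chi\ge0$ supported in $[\frac14,\frac34]^{d+1}$. Let $g_l$ be $c_0N^{-\nu}\chi$ rescaled to the $l$-th box, and let $\bar g_l(z)$ be the mean of $g_l$ over $z+V$.

For large $N$ the $\bar g_l$ have disjoint supports, and $\|\bar g_l\|^2\ge c\,c_0^2N^{-2\nu}n_h$. Consider the coefficient surfaces with intercept $\sum_l\iota_l\bar g_l$, $\iota\in\{0,1\}^{m_0}$, and zero slopes. They belong to $\mathcal B$ if $c_0$ is small. By (17) below, two laws whose $\iota$ differ in one coordinate have Kullback–Leibler divergence

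$$\tfrac12\sup_w\frac{\langle w,\bar g_l\rangle^2}{w^T\Sigma w}\le Cc_0^2N^{-2\nu}h_1^{e_1}h_2^{e_2}\le\tfrac12 .$$

Assouad's lemma [24, Theorem 2.12] then shows that any estimate of $\iota$ makes at least $m_0/4$ errors on average, for some $\iota$. It therefore makes at least $m_0/8$ errors with probability at least $1/8$. Apply this to the value of $\iota$ that best fits $\tilde\beta_0$. An error in coordinate $l$ costs at least $\|\bar g_l\|^2/4$, and the bound follows. ∎

### Necessity of the two structural conditions

Consider an $N\times N$ array with $N=r^2$. Let $\Pi$ be the projection of $\mathbb R^N$ that averages within each of $r$ equal blocks. Take $\mathcal X=T_0=\mathrm{Id}$, the single rectangle $\mathcal G$, and $\eta=1/\log n$. The two candidates are $T_1=0$ and either

- **(i)** $T_2=\Pi\otimes\Pi$, which smooths in time and space, or
- **(ii)** $T_2=\mathrm{Id}\otimes\Pi$, which smooths in space only.

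**Proposition 4.1.** *Fix $a>0$. For every selection rule $\tilde k$ there are $\mu$ and $\Sigma\in\{\mathrm{Id},\mathrm{Id}+aT_2\}$ such that, with probability at least $\frac12-o(1)$ as $N\to\infty$,*

$$L_{\tilde k}\ge(1+a-o(1))\min_kL_k\qquad\text{and}\qquad\min_kL_k\ge N/2.$$

*In case (i), S1 holds for large $N$ with $b_0=2$ and $\zeta_0=a$. In case (ii), both covariances are separable, and only the second term of $\kappa(T_2)$ violates S1 i).*

The additive remainder in Theorem 3.1 is $O((\log N)^{3/2})$ here. By case (i), no rule can improve the linear dependence on $\zeta_0$. By case (ii), with $a$ large, no rule has a bounded leading constant for purely spatial smoothers, even under exact separability.

*Proof.* We use the classical device of moving a Gaussian component from the noise to the mean. Let $q\ge N$ be the rank of $T_2$, and compare two experiments:

- $\mu\sim\mathcal N(0,T_2)$ and $\Sigma=\mathrm{Id}+aT_2$;
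- $\mu\sim\mathcal N(0,(1+a)T_2)$ and $\Sigma=\mathrm{Id}$.

The law of $Y$ is the same in both. We have $L_1=\|\mu\|^2$ and $L_2=\|T_2\epsilon\|^2$. So $(L_1,L_2)/q$ tends in probability to $(1,1+a)$ in the first experiment and to $(1+a,1)$ in the second. The rule selects some index with probability at least $1/2$, and this index is the wrong one in one of the experiments. Fubini's theorem then provides a deterministic $\mu$.

Write $\Sigma=\mathrm{Id}+a'T_2$ with $a'\in\{0,a\}$. In case (i), $A_{\mathcal G}=B_{\mathcal G}=N\,\mathrm{Id}+a'r\Pi$ and $\tau_{\mathcal G}^2=N^2+a'r^2$, so $\kappa=O(r/N)$ for both candidates. The matrices $\Sigma$ and $\Sigma^2$ are sums of Kronecker products of symmetric matrices, so the sum in (5) equals $2\Sigma^2$. Hence $\operatorname{tr}(T_2\Sigma_{\mathcal G}^\sharp)=(1+o(1))q$, while $\bar L_2\ge\operatorname{tr}(T_2\Sigma)=(1+a')q$. This gives S1.

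In case (ii), $\Sigma=\mathrm{Id}\otimes(\mathrm{Id}+a'\Pi)$. The three terms of $\kappa(T_2)$ are $O(r/N)$, $1$ and $O(N^{-2})$. ∎

## A Appendix

### A.1 Proof of Lemma 2.1

For $0<a<d_i$, the Fourier transform of the Riesz kernel gives

$$c_{i,a}(j)=\gamma_{i,a}\iint_{V_i\times V_i}\|j+y-y'\|^{a-d_i}\,dy\,dy',$$

where $\gamma_{i,a}>0$ is smooth in $a$. Therefore, uniformly for $a$ in compact subsets of $(0,d_i)$,

$$0\le c_{i,a}(j)\le C(1+|j|)^{a-d_i},\qquad c_{i,a}(0)\ge c,\qquad|\partial_ac_{i,a}(j)|\le C\log(2+|j|)\,(1+|j|)^{a-d_i}.$$

For $a=0$, $c_{i,0}(j)$ is the volume of $V_i\cap(V_i+j)$.

Consider (3), and put $a_1=2H-1$ and $a_2=\alpha$. If $a_i>0$, take $\rho_i(j)=(1+|j|)^{a_i-d_i}$. If $a_i=0$, take for $\rho_i$ the indicator of $\{|j|\le\operatorname{diam}V_i\}$. In both cases $\bar\rho_i(r)\asymp r^{-e_i}$, where $e_i=d_i-a_i$. Conditions i)–iii) hold with $\sigma=C\varsigma$, $\gamma=\min(e_1,e_2)$, $\Sigma^0=\Sigma$ and $\zeta=0$.

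For iv) we may assume $\varsigma=1$. Let $\chi$ be smooth with compact support, and let $g$ be a translate of $\chi(t/h_1,u/h_2)$. For $w\in\mathbb R^{\mathcal G}$ put $\varphi=\sum_zw_z1_{z+V}$. Then

$$w^T\Sigma w=(2\pi)^{-d-1}\int|\hat\varphi(\xi_1,\xi_2)|^2\,|\xi_1|^{-a_1}\|\xi_2\|^{-a_2}\,d\xi_1d\xi_2.$$

Plancherel's identity, the Cauchy–Schwarz inequality and a change of variables give

$$\Big(\sum_zw_z\int_{z+V}g\Big)^2\le w^T\Sigma w\cdot(2\pi)^{-d-1}\int|\hat g|^2\,|\xi_1|^{a_1}\|\xi_2\|^{a_2}\,d\xi_1d\xi_2\le C_\chi\,h_1^{e_1}h_2^{e_2}\;w^T\Sigma w.\tag{17}$$

Choose $\chi=1$ on a cube so large that $g$, centered at the center of the window, equals one on all the cells of that window. If $w$ has sum one and support in the window, the left side of (17) is the squared volume of $V$. This proves iv).

For (4), let $\Sigma^0$ be (3) with the parameters frozen at a point of $Q$. On $Q$ the parameters vary by $O(\omega^{-\vartheta})$, where $\vartheta>0$ is their Hölder exponent, and $\omega^{-\vartheta}\log N\to0$. The bound on $\partial_ac_{i,a}$ then gives iii) with $\zeta=O(\omega^{-\vartheta}\log N)$. The other conditions follow from those for $\Sigma^0$, after enlarging $\sigma$ and $b$ by constant factors. The constants are uniform because the parameters have compact ranges. ∎

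### A.2 Proof of Lemma 3.1

We drop the subscript $P$ and write $\kappa=\kappa(S)$ and $s^2=\|\Sigma\|_{op}$, so that $s^2\le\kappa\tau^2$. Decompose $(S+S^T)/2=D_+-D_-$ into its positive and negative parts, and let $D$ be either of them.

By the spectral theorem, $D=\sum_i\langle W_i,\cdot\rangle W_i$ for at most $n$ mutually orthogonal elements $W_i$ of $\mathbb R^{I\times J}$, with $\|W_i\|^2\le b_0$. For $U,U'\in\mathbb R^{I\times J}$, define

$$\phi(U,U')^2=\operatorname{tr}\big[D(UU^T\otimes U'^TU')\big]=\sum_i\|U^TW_iU'^T\|^2 .$$

Thus $\phi$ is the Euclidean norm of a bilinear map, and $\phi(U,U')\le\sqrt{b_0}\,\|U\|\|U'\|$. Put

$$f(U)=\phi(U,U),\qquad\Lambda(U)=\sup_{\|F\|\le1}\phi(F,U)+\sup_{\|F\|\le1}\phi(U,F),\qquad v=\operatorname{tr}(D\Sigma^\sharp).$$

Then $\mathbb Ef(\epsilon)^2=\tau^2v$, and $\Lambda$ is $2\sqrt{b_0}$-Lipschitz. Bilinearity gives

$$|f(U+F)-f(U)|\le\Lambda(U)\|F\|+\sqrt{b_0}\,\|F\|^2.\tag{18}$$

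*First, we bound $\Lambda(\epsilon)$.* The first supremum in $\Lambda(\epsilon)$ is the operator norm of the block matrix $Z=[W_1\epsilon^T,W_2\epsilon^T,\dots]$. A centered, jointly Gaussian matrix of size $n_1\times n_2$ satisfies [23, Theorem 4.1.1]

$$\mathbb E\|Z\|_{op}\le\Big(2\log(n_1+n_2)\,\max\big\{\|\mathbb EZZ^T\|_{op},\|\mathbb EZ^TZ\|_{op}\big\}\Big)^{1/2}.$$

Here $n_1+n_2\le2n^2$. For a unit vector $y$, since $D\preceq D_S$,

$$y^T\,\mathbb E[ZZ^T]\,y=\operatorname{tr}\big[D(yy^T\otimes B)\big]\le\kappa\tau^2.$$

Now let $(y_i)_i$ be a unit block vector, with $y_i\in\mathbb R^I$. The $t$-th coordinate of $\sum_iW_i\epsilon^Ty_i$ is $\sum_{t',u}\epsilon_{t'u}\sum_iy_i(t')W_i(t,u)$. By the orthogonality of the $W_i$,

$$\mathbb E\Big\|\sum_iW_i\epsilon^Ty_i\Big\|^2\le s^2\sum_{t'}\Big\|\sum_iy_i(t')W_i\Big\|^2\le b_0s^2\le b_0\kappa\tau^2 .$$

The second supremum in $\Lambda(\epsilon)$ is treated by exchanging time and space. Hence $\mathbb E\Lambda(\epsilon)\le C\tau\sqrt{\kappa x}$, and (9) gives

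$$\|\Lambda(\epsilon)\|_{L^x}\le C\tau\sqrt{\kappa x}.\tag{19}$$

We have $f(\epsilon)\le\Lambda(\epsilon)\|\epsilon\|$, $\mathbb E\|\epsilon\|^4\le3\tau^4$ and $x\ge4$. So, if $c$ is small, the Cauchy–Schwarz inequality gives

$$v\le C\kappa x\,\tau^2\le\eta\tau^2/4.\tag{20}$$

*Secondly, we define the good event.* By (18), $f$ is locally Lipschitz with $\|\nabla f\|\le\Lambda$. Apply (9) to $f$ and to the Euclidean norm, and use (19). With probability at least $1-5e^{-x}$, for both choices of $D$,

$$\Lambda(\epsilon)\le C\tau\sqrt{\kappa x},\qquad|f(\epsilon)-\tau\sqrt v|\le Cs\tau x\sqrt\kappa,\qquad\big|\|\epsilon\|-\tau\big|\le Cs\sqrt x\le\tau/4.\tag{21}$$

This event does not involve $F$, and the rest of the proof is deterministic. Fix $F$ and put $R=\epsilon+F$. By (20), $|\operatorname{tr}(S\Sigma^\sharp)|\le\eta\tau^2/4$.

*The case $\|F\|^2>\sqrt\eta\,\tau^2$.* By the truncation in (7),

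$$|\pi(S,R)|+|\operatorname{tr}(S\Sigma^\sharp)|\le C\eta\,(\tau^2+\|F\|^2)\le C\sqrt\eta\,\|F\|^2.$$

*The case $\|F\|^2\le\sqrt\eta\,\tau^2$.* For small $c$ we have $\|R\|\ge\tau/2$. Let $g=f(R)/\|R\|$, so that $g^2=\operatorname{tr}(D\hat\Sigma(R))$. From (18), (20), (21) and $x\sqrt\kappa\le\sqrt\eta$,

$$|g-\sqrt v|\le\frac2\tau\,|f(R)-\tau\sqrt v|+\frac{2\sqrt v}\tau\,\big|\|R\|-\tau\big|\le C\sqrt\eta\,(s+\|F\|)+\frac{C\|F\|^2}\tau .$$

Since $\sqrt v/\tau\le\sqrt\eta$ and $\|F\|^2/\tau^2\le\sqrt\eta$, it follows that

$$|g^2-v|\le2\sqrt v\,|g-\sqrt v|+|g-\sqrt v|^2\le C\sqrt\eta\,\big(v+s^2+\|F\|^2\big).$$

The matrices $\hat\Sigma(R)$ and $\Sigma^\sharp$ are symmetric. Combining the estimates for $D_+$ and $D_-$ therefore gives

$$\big|\operatorname{tr}(S\hat\Sigma(R))-\operatorname{tr}(S\Sigma^\sharp)\big|\le C\sqrt\eta\,\big(w(S)+\|F\|^2\big).$$

Finally, $|\operatorname{tr}(S\Sigma^\sharp)|\le\eta\tau^2/4\le\eta\|R\|^2$, so the truncation can only reduce this error. ∎
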